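# Temperature Subsampling for Variational Annealed Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chains can converge geometrically, but the variational bounds built from them do not: after $K$ steps the gap of annealed importance sampling is of order $1/K$ even with perfect transitions. With $N$ local latent variables the local gaps add up, so a tight bound needs about $N$ steps per data point, which defeats the purpose of data subsampling. We remove this limitation by subsampling the temperatures as well as the data. Our estimator simulates one random stage of a very long schedule, replaces the earlier stages by a short chain, and pays a penalty for the distance between two coupled chains. Its cost is fixed, and with no assumption on mixing its mean is a lower bound on the ELBO of a short chain. We prove that its gap decays geometrically when the coupling contracts geometrically. For smooth, strongly log-concave models with sparsely interacting latent variables, the *total* gap is at most $\varepsilon$ at a cost per mini-batch element that is polylogarithmic in $N/\varepsilon$. A fully differentiable variant costs $(N/\varepsilon)^\alpha$ for any $\alpha>0$.

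## 1. Introduction

Random effects, state-space and spatial models attach a latent variable to every observation. Fitting them to large datasets calls for a method that has the accuracy of MCMC together with the support for data subsampling and model learning of variational inference.

The obstacle to combining the two is entropy. The output of a $K$-step Markov chain may be exponentially close to the posterior, but its density is intractable, and so is its evidence lower bound (ELBO). Since Salimans et al. (2015) the standard remedy has been to work on the space of trajectories. Differentiable annealed importance sampling (DAIS; Geffner & Domke, 2021; Zhang et al., 2021) is a prominent example. The price is a slow rate. Even with perfect transitions, annealed importance sampling (AIS; Neal, 2001) has a gap of order $1/K$ (Grosse et al., 2013).

Jankowiak & Phan (2022) made DAIS compatible with data subsampling for global latent variables by guiding the dynamics with a surrogate likelihood. They left models with local latent variables as their main open direction. Their first step, Semi-DAIS, runs one chain per data point. Geffner & Domke (2022) developed the same idea and asked for an extension beyond two-level models. Two difficulties remain. The construction needs conditionally independent local variables. It also pays the slow rate $N$ times, so a tight bound makes a single mini-batch as costly as a pass through the data.

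In this work we address both difficulties by applying subsampling and surrogates to the annealing schedule itself. The DAIS objective is a sum over temperatures, so we sample one term. That term needs the state produced by all earlier temperatures, so we substitute a short chain. The key point is that the entropy lost in this substitution is bounded by an observable quantity. The result is a valid variational bound whose gap can decay geometrically (Theorem 1) and which can be made tight for interacting latent variables at polylogarithmic cost (Theorem 2).

## 2. Problem setting

We have a dataset $\mathcal D$, latent variables $z\in\mathbb R^D$ and a potential
$$V(z)=-\log p_\theta(\mathcal D,z)=\sum_{n=1}^N V^n(z).$$
Write $Z=p_\theta(\mathcal D)$ and $\pi=e^{-V}/Z$. The *interaction graph* joins two coordinates of $z$ if some factor $V^n$ depends on both. We mainly have in mind that $z$ collects the local latent variables. Global variables are added in Sec. 4.3.

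We want a sampler with law $q$ and an estimator $\hat{\mathcal L}$ with mean $\mathcal L$ such that
$$\log Z-\mathcal L\;\ge\;\mathrm{KL}(q\,\|\,\pi).\tag{1}$$
The left side is the *gap*. Eqn. 1 should hold whether or not any chain has mixed, since otherwise an optimizer could raise $\mathcal L$ by making the chain mix badly.

The cost should be fixed in advance. We denote it by $K$ and measure it in evaluations of $V$ and $\nabla V$, with $N$ factor evaluations counting as one. We also want unbiased mini-batch estimates of $\mathcal L$ with moderate variance.

Throughout, $h$ is differential entropy and $|\cdot|$ is the Euclidean norm.

## 3. Background

### 3.1 Monte Carlo objectives

A *Monte Carlo objective* (Mnih & Rezende, 2016; Maddison et al., 2017) has the form $\mathbb E\log\hat Z$, where $\hat Z\ge0$ and $\mathbb E\hat Z\le Z$ for every model and all variational parameters. The ordinary ELBO and the importance weighted (Burda et al., 2016), sequential Monte Carlo, AIS and DAIS bounds are all of this form. So is the local part of Semi-DAIS.

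### 3.2 Hamiltonian Monte Carlo

A leapfrog step of size $\eta$ for a potential $U$ maps $(z,v)$ to $(z',v')$, where
$$\hat z=z+\tfrac\eta2v,\qquad v'=v-\eta\nabla U(\hat z),\qquad z'=\hat z+\tfrac\eta2v'.$$
It preserves volume, and it satisfies
$$\tfrac12|v'|^2-\tfrac12|v|^2=-\nabla U(\hat z)\cdot(z'-z).\tag{2}$$

We use the following classical fact (Yoshida, 1990; Hairer et al., 2006, Sec. II.4). For each even $p$ there is a palindromic sequence of reals $\gamma_1,\dots,\gamma_s$ such that, for any symmetric second-order integrator, the composition of steps of sizes $\gamma_1\eta,\dots,\gamma_s\eta$ has order $p$. That is, its Taylor expansion in $\eta$ agrees with that of the exact flow through degree $p$.

A *Hamiltonian transition* draws $v\sim\mathcal N(0,I)$ and applies this composition of leapfrog steps $\tau/\eta$ times. It may be left unadjusted or followed by a Metropolis test.

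### 3.3 DAIS as entropy accounting

Consider a random transition $z\mapsto z'$ that also reports a real number $Q$, its *heat*. Call it *admissible* if
$$\int\mathbb E\big[e^{-Q}g(z')\mid z\big]\,dz\le\int g(z)\,dz\qquad\text{for all measurable }g\ge0 .$$
The next lemma restates the argument behind AIS and DAIS.

**Lemma 1.** *The following transitions are admissible:*

- *an unadjusted Hamiltonian transition for any potential, with $Q$ the increase in kinetic energy;*
- *a kernel that leaves $e^{-U}$ invariant, with $Q=U(z)-U(z')$;*
- *adding independent noise, with $Q=0$;*
- *a composition of admissible transitions, with the heats summed.*

*For any admissible transition, $h(z')\ge h(z)-\mathbb EQ$ provided these three terms are finite.*

DAIS adds up this inequality along one annealed trajectory. Its number of temperatures is therefore limited by its number of steps.

## 4. Temperature Subsampled DAIS

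### 4.1 The TS-DAIS bound

Let $q_0=e^{-V_0}$ be a Gaussian density with diagonal covariance and put $\ell=V_0-V$. For $0\le j\le J$ define
$$V_j=V_0-\tfrac jJ\,\ell,\qquad \pi_j\propto e^{-V_j}.$$
Choose an admissible transition for each $j\ge1$. Let $q_j$ be the law obtained by drawing from $q_0$, applying this one transition $T$ times, and adding $\mathcal N(0,\sigma^2I)$ noise.

Our approximate posterior is $q_J$. It is a plain $T$-step chain with no annealing. The intermediate temperatures serve only to certify its entropy.

> **Algorithm 1: TS-DAIS**
>
> **Input:** potential $V$, base $q_0$, number of temperatures $J$, number of transitions $T$, noise scale $\sigma$.
>
> 1. Draw $j$ uniformly from $\{1,\dots,J\}$.
> 2. Draw $a_0\sim q_{j-1}$ and $b_0\sim q_0$ independently.
> 3. Apply transition $j$ to both points $T$ times, under any coupling, to get $a_T$ and $b_T$. Let $Q$ be the total heat of the chain $a$.
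> 4. Draw $\xi\sim\mathcal N(0,I)$ and set $P=\sigma^{-4}|a_T-b_T|^2+D\sigma^2/4$.
>
> **Return:** $\hat{\mathcal L}=J\,\big[\,V_{j-1}(a_0)-V_j(b_T+\sigma\xi)-Q-P\,\big]$.

The algorithm uses at most $3T$ transitions, however large $J$ is. In all our examples the two chains are coupled by sharing their random inputs. With unadjusted transitions $\hat{\mathcal L}$ is differentiable in the model and variational parameters for fixed inputs, as in DAIS.

The chain $a$ performs one stage of annealing, and the chain $b$ supplies the starting law of the next stage. The penalty $P$ pays for their disagreement. Its form comes from a variant of the Wasserstein continuity of entropy of Polyanskiy & Wu (2016).

**Lemma 2.** *If $(X,X')$ has finite second moments and is independent of $\xi\sim\mathcal N(0,I_D)$, then*
$$|h(X+\sigma\xi)-h(X'+\sigma\xi)|\le\frac{\sqrt D}{\sigma}\big(\mathbb E|X-X'|^2\big)^{1/2}\le\frac{\mathbb E|X-X'|^2}{\sigma^4}+\frac{D\sigma^2}4 .$$

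### 4.2 Data subsampling

Assign each coordinate to one factor that depends on it. This splits $V_0$ and $P$ over factors, and hence gives $V_j=\sum_nV_j^n$.

The heat splits too. For an invariant kernel, factor $n$ receives $V_j^n(z)-V_j^n(z')$. For a leapfrog step, Eqn. 2 lets us give it $-\nabla V_j^n(\hat z)\cdot(z'-z)$. This choice matters for the variance, because it makes the terms multiplied by $J$ nearly cancel within each factor.

We obtain $\hat{\mathcal L}=\sum_n\hat{\mathcal L}^n$. The mini-batch estimator draws $B$ uniform indices, simulates the corresponding terms independently, and returns $N/B$ times their sum.

A leapfrog step moves information across one edge of the interaction graph. So does a round of single-site Metropolis updates at non-adjacent coordinates. With these transitions $\hat{\mathcal L}^n$ can be simulated exactly inside a ball of radius $O(K)$. Conditional independence is not needed.

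### 4.3 Discussion

TS-DAIS is a variational method in the sense of Eqn. 1.

**Proposition 1.** *Take any model, any admissible transitions, any coupling and any $J,T,\sigma$. Suppose only that $a_T$ and $b_T$ have finite second moments and that the terms of $\hat{\mathcal L}$ are integrable. Then*
$$\log Z-\mathcal L\ge\mathrm{KL}(q_J\,\|\,\pi).$$

See Sec. A.1 for proofs of this proposition and of Lemmas 1 and 2.

The bound combines with both constructions of Jankowiak & Phan (2022).

- **Surrogate likelihoods.** Given a surrogate potential $\hat V$, run Algorithm 1 on $\hat V$ and add a mini-batch estimate of $\hat V(z)-V(z)$ at $z\sim q_J$. Eqn. 1 continues to hold.
- **Global variables.** Given a global variable $g$ with variational factor $q(g)$, run Algorithm 1 conditionally on $g\sim q$ and add $\log p(g)-\log q(g)$. As in Geffner & Domke (2022), the total gap is $\mathrm{KL}(q(g)\,\|\,p(g\mid\mathcal D))$ plus the mean conditional gap.

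## 5. Convergence analysis

From now on $q_0=\mathcal N(0,I)$ and $0<\varepsilon\le1/2$. We consider two classes of models, each with constants $\mu\le1\le L$ and an even smoothness order $p$.

**Assumption 1 (general models).** *$\nabla^2V\succeq\mu I$ and $|\nabla V(0)|\le L\sqrt D$. The derivatives of $V$ of orders $2,\dots,p+2$ are continuous and have operator norm at most $L$.*

**Assumption 2 (sparse models).** *$\nabla^2V\succeq\mu I$, and:*

- *Each factor involves between $1$ and $L$ coordinates, and each coordinate appears in at most $L$ factors.*
- *Balls of radius $r$ in the interaction graph contain at most $L(1+r)^m$ coordinates.*
- *$|V^n(0)|\le L$ and $|\nabla V^n(0)|\le L$. The derivatives of $V^n$ of orders $2,\dots,p+2$ are continuous and bounded by $L$.*

Under Assumption 2 we have $D\asymp N$. It covers conditionally independent local variables ($m=0$), state-space models ($m=1$) and fields on $\mathbb Z^m$. An example is a well-conditioned Gaussian Markov random field with logistic observations.

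### 5.1 Monte Carlo objectives

We first record the baseline. The slow rate is shared by all Monte Carlo objectives, even after their parameters have been tuned to the model.

**Proposition 2.** *Fix $p$ and $\alpha,s>0$. There are $d$ and $c>0$ such that for all $N$ and $\varepsilon$ there is a finite family of models with the following properties.*

- *Each member has $N$ independent latent blocks in $\mathbb R^d$ and satisfies Assumptions 1 and 2 with constants independent of $N$ and $\varepsilon$.*
- *Suppose a Monte Carlo objective accesses the model only through $NK$ factor evaluations, where $K$ is a positive integer, and has at most $(N/\varepsilon)^s$ bits of variational parameters. If it can be tuned to gap at most $\varepsilon$ on every member, then $K\ge c\,(N/\varepsilon)^{1-\alpha}$.*

See Sec. A.5 for the proof.

### 5.2 TS-DAIS with a contracting chain

Our first theorem does not assume log-concavity.

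**Theorem 1.** *Suppose that $|\nabla V(z)|\le L(\sqrt D+|z|)$ and that every tempered distribution satisfies $\mathbb E|z|^4\le L^4D^2$. Suppose each has an invariant kernel with a coupling such that, for some $\rho\in(0,1)$, all $T$ and all starting points,*
$$\big(\mathbb E|a_T-b_T|^4\big)^{1/4}\le L\rho^T\big(\sqrt D+|a_0|+|b_0|\big).\tag{3}$$
*Take $\sigma=\rho^{2T/5}$ and $J=\lceil\rho^{-T/5}\rceil$. Then, with $C$ depending only on $L$,*
$$\log Z-\mathcal L\le C\,D\,\rho^{T/5},\qquad\mathrm{Var}\,\hat{\mathcal L}\le CD^2 .$$

See Sec. A.2 for the proof. The moment condition and Eqn. 3 hold, for example, for the independence Metropolis sampler whenever $q_0$ is the prior and the likelihood is bounded. Applied to each of $N$ conditionally independent blocks with common constants, the theorem gives total gap $\varepsilon$ with $O(\log(N/\varepsilon))$ steps per block.

### 5.3 TS-DAIS with Hamiltonian dynamics

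Our second theorem needs no hypothesis on the coupling.

**Theorem 2.** *Fix $\alpha\in(0,1]$ and an even $p>16/\alpha$. Under either assumption, the parameters of TS-DAIS can be chosen so that $\log Z-\mathcal L\le\varepsilon$ and $\mathrm{Var}\,\hat{\mathcal L}\le CD^2$, with cost $K$ bounded as follows.*

| Transitions | Assumption 1 | Assumption 2 |
|---|---|---|
| Unadjusted (differentiable) | $C\sqrt D\,(D/\varepsilon)^{\alpha}$ | $C\,(N/\varepsilon)^{\alpha}$ |
| Metropolis adjusted | $C\,D^{1/2+\alpha}\log^3(1/\varepsilon)$ | $C\log^{11}(N/\varepsilon)$ |

*Under Assumption 2 the mini-batch estimator is unbiased, uses at most $CBK^{m+1}$ factor evaluations, and has variance at most $CN^2\log^4(N/\varepsilon)/B$. The constant $C$ depends only on $\mu,L,m,p,\alpha$. For the bottom right entry $p=2$ suffices.*

See Sec. A.3 and Sec. A.4 for the proof.

By Proposition 2, Monte Carlo objectives can need nearly $D/\varepsilon$ steps in both columns. The improvement is exponential in the bottom right entry. Up to logarithms, the mini-batch variance has the same order as that of a mean-field ELBO.

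Both theorems carry over to the constructions in Sec. 4.3.

- If a surrogate $\hat V$ satisfies their hypotheses and $|\nabla V(z)|\le L(\sqrt D+|z|)$, the gap is at most $\mathrm{KL}(\hat\pi\,\|\,\pi)$ plus a constant multiple of the stated bound, where $\hat\pi\propto e^{-\hat V}$. This replaces the $O(K^{-1/2})$ annealing error that Jankowiak & Phan (2022) obtained for linear regression.
- If Assumption 2 holds uniformly over the support of $q(g)$, the bound is within $\varepsilon$ of the oracle that integrates out all local variables exactly.

## 6. Related work

The closest earlier construction is the unbiased path sampler of Rischard et al. (2018), which also draws a random temperature and runs coupled chains (Jacob et al., 2020). It must run until the chains meet, so its cost is unbounded, and truncating it gives no guarantee on the sign of the bias. Algorithm 1 stops at a fixed time and charges for the remaining distance. This is what yields Eqn. 1 and permits unadjusted dynamics. Coupled chains are also used as convergence diagnostics (Biswas et al., 2019).

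The thermodynamic variational objective (Masrani et al., 2019) is a Riemann sum of expectations under the tempered distributions. Its self-normalized estimator is biased. TS-DAIS can be read as a version of that sum with very many terms and a one-sided error.

Debiased importance sampling (Luo et al., 2020; Ishikawa & Goda, 2021) and variational rejection sampling (Grover et al., 2018; Jankowiak & Phan, 2023) have random cost. They also rely on importance ratios, which deteriorate in high dimension. Jackknife corrections (Nowozin, 2018) and the contrastive divergence of Ruiz & Titsias (2019) do not give lower bounds on the evidence. Wiemann & Katzfuss (2026) obtain a scalable ELBO for spatial fields from a parametric autoregressive family.

Our proofs use several known ideas. These are the contraction of exact Hamiltonian dynamics (Mangoubi & Smith, 2021; Chen & Vempala, 2019) and the treatment of Metropolis rejections as a perturbation of a contracting proposal (Eberle, 2014; Tong et al., 2020). Proposition 2 adapts hidden-bump lower bounds for integration (Bakhvalov, 1959; Ge et al., 2020), and it handles tuned parameters by the bit-fixing argument of Göös et al. (2016) and Coretti et al. (2018).

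## 7. Discussion

The $1/K$ rate comes from taking the logarithm of an unbiased estimate, and a variational bound need not be of that form. In exchange, $e^{\hat{\mathcal L}}$ is not an importance weight, and estimating $\log Z$ precisely still requires averaging many draws.

This work is theoretical. We have not run experiments, optimized the exponents, tracked the dependence on the condition number, or analyzed the variance of gradient estimates. An interesting question is whether a dimension-free geometric rate is possible for rapidly mixing chains that have no computable contracting coupling.

## A. Appendix

Sec. A.1 proves that the bound is valid. Sec. A.2 gives a general estimate of the gap and proves Theorem 1. Sec. A.3 collects facts about Hamiltonian dynamics, which Sec. A.4 uses to prove Theorem 2. Sec. A.5 proves Proposition 2. We write $\|X\|_{L^k}=(\mathbb E|X|^k)^{1/k}$.

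### A.1 Validity of the bound

**Proof of Lemma 1.** Let $\varphi$ be the standard Gaussian density. For an unadjusted transition $\varphi(v)e^{-Q}=\varphi(v')$, so preservation of volume gives
$$\iint\varphi(v)e^{-Q}g(z')\,dz\,dv=\iint\varphi(v')g(z')\,dz'\,dv'=\int g .$$
For an invariant kernel, apply invariance to the function $e^Ug$. Adding noise preserves Lebesgue measure. Compositions follow from the Markov property.

Now let $f$ and $f'$ be the densities of $z$ and $z'$. Admissibility with $g=f'$ gives $\mathbb E[e^{-Q}f'(z')/f(z)]\le1$. Jensen's inequality yields $h(z')\ge h(z)-\mathbb EQ$. ∎

**Proof of Lemma 2.** Let $f$ be the density of $Y=X+\sigma\xi$. Then
$$\nabla\log f(y)=-\sigma^{-1}\mathbb E[\xi\mid Y=y],\qquad\nabla^2\log f(y)=-\sigma^{-2}I+\sigma^{-4}\mathrm{Cov}(X\mid Y=y).$$
Hence $\mathbb E|\nabla\log f(Y)|^2\le D/\sigma^2$ and $-\nabla^2\log f\preceq\sigma^{-2}I$. Put $\Delta=X'-X$. Gibbs' inequality, Taylor's theorem and Cauchy–Schwarz give
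$$h(Y+\Delta)\le-\mathbb E\log f(Y+\Delta)\le h(Y)+\frac{\sqrt D}\sigma\|\Delta\|_{L^2}+\frac{\|\Delta\|_{L^2}^2}{2\sigma^2}.$$
Apply this to consecutive members of the sequence $X+(i/k)\Delta$, $0\le i\le k$, and sum. The quadratic terms vanish as $k\to\infty$. Exchanging $X$ and $X'$ gives the first inequality. The second is the inequality of arithmetic and geometric means. ∎

**Proof of Proposition 1.** Let $\mathbb E_j$ denote expectation given $j$. Each law below has a bounded density and a finite second moment, so its entropy is finite. Lemmas 2 and 1 give
$$h(q_j)=h(b_T+\sigma\xi)\ge h(a_T+\sigma\xi)-\mathbb E_jP\ge h(q_{j-1})-\mathbb E_j[Q+P].$$
Summing over $j$ gives $h(q_J)\ge h(q_0)-\sum_j\mathbb E_j[Q+P]$. The potential terms in $\mathcal L$ telescope, and $\mathbb E_{q_0}V_0=h(q_0)$. Therefore
$$\mathcal L=h(q_0)-\mathbb E_{q_J}V-\sum_j\mathbb E_j[Q+P]\le h(q_J)-\mathbb E_{q_J}V=\log Z-\mathrm{KL}(q_J\|\pi).\qquad∎$$

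### A.2 A general estimate of the gap

Since $V_{j-1}-V_j=\ell/J$, we can write $\hat{\mathcal L}=\ell(a_0)-JW$, where
$$W=E+V_j(b_T+\sigma\xi)-V_j(a_T)+P,\qquad E=V_j(a_T)-V_j(a_0)+Q.\tag{4}$$
Here $E$ is the accumulated energy error, which is zero for invariant kernels. The same identity holds factor by factor, with terms $\ell^n$, $W^n$ and $E^n$.

**Lemma 3.** *Assume the gradient and moment conditions of Theorem 1. Let $\delta\le1$ and suppose that for every $j$:*

1. *$z\sim q_j$ and $z^*\sim\pi_j$ can be coupled with $\|z-z^*\|_{L^4}\le C\delta\sqrt D$;*
2. *given $j$, $\|W\|_{L^2}\le C\delta D$.*

*Then $\log Z-\mathcal L\le C'D(1/J+J\delta)$ and $\mathrm{Var}\,\hat{\mathcal L}\le C'D^2(1+J\delta)^2$.*

*Proof.* For $F=\ell$ or $F=V_j$, the gradient condition gives
$$|F(x)-F(y)|\le C\big(\sqrt D+|x|+|y|\big)|x-y|.\tag{5}$$
Let $Z_j=\int e^{-V_j}$. By Jensen's inequality,
$$\log(Z_j/Z_{j-1})=-\log\mathbb E_{\pi_j}e^{-\ell/J}\le\mathbb E_{\pi_j}\ell/J .$$
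Summing gives
$$\log Z\le\frac1J\sum_{j=1}^J\mathbb E_{\pi_{j-1}}\ell+\frac{\mathbb E_\pi\ell-\mathbb E_{q_0}\ell}J .$$
By Eqn. 5 the last term is $O(D/J)$, and replacing each $\pi_{j-1}$ by $q_{j-1}$ changes the average by $O(D\delta)$. The resulting average is $\mathbb E\ell(a_0)=\mathcal L+J\,\mathbb EW$. This proves the bound on the gap. Eqn. 5 also gives $\|\ell(a_0)-\ell(0)\|_{L^2}=O(D)$, which proves the bound on the variance. ∎

With a surrogate, the gap equals the gap for $\hat V$ plus
$$\mathrm{KL}(\hat\pi\|\pi)+(\mathbb E_{q_J}-\mathbb E_{\hat\pi})(V-\hat V).$$
The last term is $O(D\delta)$ by Eqn. 5. This justifies the claim in Sec. 5.3.

**Proof of Theorem 1.** Couple the chain $b$ with a stationary chain. Eqn. 3 gives condition 1 with $\delta=\sigma$, because $\rho^T\le\sigma$. In particular $a_0$ and $b_T$ have $L^4$ norm $O(\sqrt D)$. Eqn. 3 then gives $\|a_T-b_T\|_{L^4}\le C\rho^T\sqrt D$. Using Eqns. 4 and 5 and $\rho^{2T}=\sigma^5$,
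$$\|W\|_{L^2}\le CD\big(\rho^T+\sigma+\rho^{2T}\sigma^{-4}+\sigma^2\big)\le CD\sigma .$$
Apply Lemma 3 with $J=\lceil\sigma^{-1/2}\rceil$. ∎

**The independence sampler.** Suppose $\ell$ is bounded above and put $c_0=Ze^{-\sup\ell}$. Every tempered density is at most $q_0/c_0$, which gives the moment condition. Let both chains share their proposals $y_t\sim q_0$ and their uniform variables. At each step both accept with probability at least $c_0$, and after that they coincide. Moreover $|a_T-b_T|\le|a_0|+|b_0|+2\sum_t|y_t|$. Hölder's inequality gives Eqn. 3 for any $\rho\in((1-c_0)^{1/8},1)$.

### A.3 Contraction and integration error

We treat the two assumptions together.

- Under Assumption 1, let $\|\cdot\|$ be the Euclidean norm, set $R_0=\sqrt D$, and regard $V$ as a single factor.
- Under Assumption 2, let $\|\cdot\|$ be the maximum norm and set $R_0=1$.

Fix $j$ and write $U=V_j$ and $U^n=V_j^n$. In both cases $U$ is $\mu$-strongly convex and $\|\nabla U(z)\|\le C(R_0+\|z\|)$. The derivatives of $\nabla U$ of orders $1,\dots,p+1$ are bounded by $C$ as multilinear maps for $\|\cdot\|$. The same derivative bounds hold for each $U^n$.

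The gradient and moment conditions of Theorem 1 also hold. Indeed the mode of $\pi_j$ lies within $C\sqrt D$ of the origin, the mean squared distance to the mode is at most $D/\mu$, and Lipschitz functions have Gaussian concentration under $\pi_j$.

Under Assumption 2, define for a small constant $\kappa>0$
$$|x|_i^2=\sum_k\omega_{ik}^2x_k^2,\qquad\omega_{ik}=e^{-\kappa\,\mathrm{dist}(i,k)}.$$
Polynomial growth gives $\sum_k\omega_{ik}\le C$. Under Assumption 1, set $|x|_i=|x|$. In both cases $\|x\|_*=\max_i|x|_i$ satisfies $\|x\|\le\|x\|_*\le C\|x\|$.

Let $H$ be any average of Hessians of $U$. Then
$$|Hx|_i\le C|x|_i,\qquad|(I-tH)x|_i\le\big(1-\tfrac34\mu t\big)|x|_i\quad\text{for }0\le t\le c.\tag{6}$$
In the Euclidean norm this holds with $\mu$ in place of $\frac34\mu$. For the weighted norm, conjugate $H$ by the weights on the connected component of $i$. Each nonzero entry changes by a factor between $e^{-\kappa}$ and $e^\kappa$. By sparsity, $H$ changes by at most $C\kappa\le\mu/4$ in operator norm.

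Let $\Gamma(z,v)$ be the position after time $\tau$ of the exact Hamiltonian flow, and let $\Gamma_\eta(z,v)$ be its numerical counterpart.

**Lemma 4.** *There is a constant $\tau_0\in(0,1]$ such that for $\tau\le\tau_0$ the map $\Gamma(\cdot,v)$ contracts $\|\cdot\|_*$ by the factor $\rho=1-\mu\tau^2/4$.*

*Proof.* The difference $x(t)$ of two trajectories with the same initial momentum solves $\ddot x=-H(t)x$ with $\dot x(0)=0$, where $H(t)$ is an average of Hessians. Thus
$$x(\tau)=x(0)-\int_0^\tau(\tau-t)H(t)x(t)\,dt .$$
Grönwall's inequality gives $\|x(t)-x(0)\|_*\le C\tau^2\|x(0)\|_*$. So $x(\tau)$ equals $(I-\frac{\tau^2}2\bar H)x(0)$ up to an error $C\tau^4\|x(0)\|_*$, where $\bar H$ is again an average of Hessians. Apply Eqn. 6. ∎

Let $e^n(z,v)$ be the energy error of factor $n$ in one unadjusted transition. This is the change in $U^n$ minus the sum of $\nabla U^n(\hat z)\cdot(z'-z)$ over the leapfrog steps.

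**Lemma 5.** *Let $\tau\le1$, $r\ge R_0$ and $\|z\|,\|v\|\le r$. Then the exact and numerical trajectories have norm at most $Cr$, and*
$$\|\Gamma_\eta(z,v)-\Gamma(z,v)\|+|e^n(z,v)|\le C\eta^pr^{p+2}.$$

*Proof.* Each of the $O(1/\eta)$ elementary updates is $(1+C\eta)$-Lipschitz and moves the origin by at most $C\eta R_0$. This bounds the numerical trajectory. Grönwall's inequality bounds the exact one.

Consider one composed step from a point of norm $O(r)$, as a function of $\eta$. By induction over its updates and the chain rule, the $k$th derivative of every intermediate state is $O(r^k)$ for $1\le k\le p+1$. The same holds for the exact flow. Since the method has order $p$, Taylor's theorem bounds the local error by $C(\eta r)^{p+1}$. Summing $\tau/\eta$ local errors, each amplified by a bounded factor, controls $\Gamma_\eta-\Gamma$.

For the energy error, add a scalar $w$ with $\dot w=\nabla U^n(z)\cdot v$. Split the enlarged system into the part that moves $z$ and the part that moves $(v,w)$. Solving the second part exactly for time $\eta$ increases $w$ by
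$$\eta\,\nabla U^n(\hat z)\cdot(v+v')/2=\nabla U^n(\hat z)\cdot(z'-z).$$
So the leapfrog step, together with this increment, is a symmetric splitting of the enlarged system. Its composition therefore has order $p$.

The exact flow conserves $U^n(z)-w$. Hence the energy error of one composed step vanishes through degree $p$ in $\eta$. Its derivative of order $p+1$ is $O(r^{p+2})$ by the estimates above. Summing over the steps completes the proof. ∎

### A.4 Proof of Theorem 2

Let $M=\lceil\max(D/\varepsilon,M_0)\rceil$, where $M_0$ is a large constant. Set
$$J=M^2,\qquad\sigma=M^{-6},\qquad R=R_0+\log M\le M .$$
Call an event *negligible* if its probability is $O(M^{-k})$ for every $k$.

For a standard Gaussian vector, the event $\|v\|>R$ is negligible. For $z\sim\pi_j$, the event $\|z\|>CR$ is negligible. To see this, note that the exact transition with $\tau=\tau_0$ preserves $\pi_j$. Lemmas 4 and 5 give $\mathbb E\|z\|_*\le\rho\,\mathbb E\|z\|_*+CR$, and Gaussian concentration does the rest.

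**Step 1: reduction.** Fix $j$. Besides the chains in Algorithm 1, including the one that produces $a_0$, we use a stationary chain $b^*$ coupled to $b$. In each case we find an event $\mathcal G$ with negligible complement such that:

- **(a)** On $\mathcal G$, all states and noise vectors have norm $O(R)$, and each $|E^n|\le CM^{-4}$.
- **(b)** $\mathbb E\big[\|a_T-b_T\|^4+\|b_T-b_T^*\|^4;\,\mathcal G\big]\le CM^{-56}$.
- **(c)** Every fixed moment of the states and of the $E^n$ is bounded by a power of $M$.

These properties imply the bounds on the gap and the variances. By (c) and Hölder's inequality, the complement of $\mathcal G$ contributes less than any fixed power of $1/M$ to the norms below. On $\mathcal G$, writing $x=a_T-b_T$, Eqn. 4 gives
$$|W^n|\le C\big(M^{-4}+R\|x\|+R^2\sigma+\sigma^{-4}\|x\|^2+R_0^2\sigma^2\big).$$
Hence $\|W^n\|_{L^2}\le CM^{-4}$. There are $O(D)$ factors, so condition 2 of Lemma 3 holds with $\delta=M^{-4}$. Condition 1 follows from (b). The gap is therefore at most $CD/M^2\le\varepsilon$, and the variance is $O(D^2)$.

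Under Assumption 2, (a) also gives $\|\ell^n(a_0)\|_{L^2}\le CR^2$. Thus $\|\hat{\mathcal L}^n\|_{L^2}\le C\log^2M$, which bounds the mini-batch variance. Simulating $O(K)$ rounds in a ball of radius $O(K)$ takes $O(K^{m+1})$ factor evaluations.

**Step 2: unadjusted transitions.** Take $\tau=\tau_0$. Take the largest $\eta$ such that $\tau/\eta$ is an integer and $\eta^pR^{p+2}\le M^{-14}$. Take $T=O(\log M)$ with $\rho^T\le M^{-15}$. Let $b^*$ follow the exact dynamics with the same momenta. Let $\mathcal G$ be the event that all Gaussian inputs have norm at most $R$ and $\|b_0^*\|\le CR$.

Choose $C_1$ so that on $\mathcal G$ these vectors have $\|\cdot\|_*\le C_1R$, and so that
$$\|\Gamma(0,v)\|_*+1\le(1-\rho)C_1R\qquad\text{whenever }\|v\|\le R .$$
For $\|z\|_*\le2C_1R$, Lemma 5 gives $\|\Gamma_\eta-\Gamma\|_*\le CM^{-14}\le1$. With Lemma 4 this shows that, on $\mathcal G$, the balls of radius $C_1R$ and $2C_1R$ are both invariant. The chain producing $a_0$ stays in the smaller ball, so $a_0$ lies in the larger one. Lemma 5 also gives $|E^n|\le CTM^{-14}$. This proves (a).

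On $\mathcal G$, both differences $x_t=a_t-b_t$ and $x_t=b_t-b_t^*$ satisfy
$$\|x_t\|_*\le\rho\|x_{t-1}\|_*+CM^{-14},$$
which proves (b).

For (c), each transition satisfies $\|z'\|\le C(R_0+\|z\|+\|v\|)$. Its energy errors are at most a constant times the square of this bound, because each of its $O(1/\eta)$ steps has displacement $O(\eta)$ times the bound. Since $T=O(\log M)$, (c) follows.

The cost is
$$K\le CT/\eta\le CR\,M^{16/p}\log M\le CR_0(D/\varepsilon)^\alpha .$$

**Step 3: Metropolis transitions under Assumption 1.** Keep $\tau=\tau_0$ and $\mathcal G$, but require only $\eta^pR^{p+2}\le R^{-6}$. Accept a proposal if $u\le\exp(-e(z,v))$, where $e$ is its energy error. The chains $a$, $b$ and $b^*$ all use this kernel and share $v$ and $u$. Now $E=0$, and (a) and (c) follow as in Step 2.

The second derivatives of $\Gamma$ and of the numerical flow are $O(1)$. For the latter this holds because each elementary update has first derivative at most $1+C\eta$ and second derivative at most $C\eta$. It follows that the second derivative of $e$ is $O(R)$ on any ball of radius $O(R)$. By Lemma 5, both $\Gamma_\eta-\Gamma$ and $e$ are $O(R^{-6})$ there.

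A function bounded by $A_0$, with second derivative bounded by $A_2$, has first derivative at most $2A_0/t+A_2t/2$ at points at least $t$ from the boundary of its domain. Taking $t=R^{-3}$ shows that $\Gamma_\eta-\Gamma$ and $e$ are $CR^{-2}$-Lipschitz in $z$ on the invariant ball, for $|v|\le R$.

Now take two points of that ball at distance $|x|$.

- If both accept, their distance becomes at most $(\rho+CR^{-2})|x|$.
- Both reject with probability $O(R^{-6})$, and then the distance is unchanged.
- Exactly one accepts with probability at most $CR^{-2}|x|$, and then the distance is $O(R)$.

The expected distance is thus multiplied by at most $\rho+C/R\le(1+\rho)/2$. Set the distance to zero as soon as an input violates $\mathcal G$, which can only reduce it. Distances on $\mathcal G$ are $O(R)$, so (b) holds for some $T=O(\log M)$. The cost is
$$K\le CR^{1+8/p}\log M\le CD^{1/2+\alpha}\log^3(1/\varepsilon).$$

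**Step 4: Metropolis transitions under Assumption 2.** A global Metropolis test would destroy locality, so we test one coordinate at a time. Set $\tau=R^{-5}$ and $\rho=1-\mu\tau^2/4$. Take $T=O(R^{11})$ with $\rho^T\le M^{-61}$. Properly color the interaction graph with a bounded number of colors.

One transition draws a momentum $v$ and uniforms $u_k$, and visits the colors in turn. At coordinate $k$ it makes one leapfrog step of size $\tau$ in that coordinate alone. With $\mathbf 1_k$ the $k$th basis vector, the proposed displacement and its energy error are
$$\Delta_k=\tau v_k-\tfrac{\tau^2}2\partial_kU(\hat z),\qquad\hat z=z+\tfrac\tau2v_k\mathbf 1_k,$$
$$e_k=U(z+\Delta_k\mathbf 1_k)-U(z)-\Delta_k\,\partial_kU(\hat z).$$
The move is accepted if $u_k\le\exp(-e_k)$. Each update preserves $\pi_j$, and $K=O(T)$. The chains $a$, $b$ and $b^*$ share all inputs.

A transition satisfies $\|z'\|\le(1+C\tau^2)\|z\|+C(1+\|v\|)$. Since $T\tau^2=O(\log M)$ and $E^n=0$, (c) holds.

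Suppose $\|z\|=O(R)$ and $\|v\|\le R$. Then $\Delta_k=O(\tau R)$, and $\hat z$ is within $O(\tau^2R)$ of the midpoint of the move. Also
$$\nabla_ze_k=\big[\nabla U(z+\Delta_k\mathbf 1_k)-\nabla U(z)-\Delta_k\nabla\partial_kU(\hat z)\big]+\big[\partial_kU(z+\Delta_k\mathbf 1_k)-\partial_kU(\hat z)\big]\nabla_z\Delta_k .$$
The midpoint rule and Taylor's theorem therefore give
$$e_k=O(\tau^3R^3),\qquad\nabla_ze_k=O(\tau^2R^2).\tag{7}$$
The gradient is supported on $k$ and its neighbors.

*Proof of (a).* For each run of $T$ transitions define $X_0=0$ and $X_{t+1}=(1-\tau^2)X_t+\tau v_t$. Each coordinate of $X_t$ is a centered Gaussian with variance at most one. Add two requirements to the event $\mathcal G$ of Step 2:

- $\|X_t\|\le R$ for all $t$.
- At each coordinate, $u_k>1-\tau^3R^4$ occurs at most $R^2$ times.

Each count is binomial with bounded mean, so the complement of $\mathcal G$ remains negligible.

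Consider a run on $\mathcal G$ with $\|z_0\|\le AR$, and suppose that $\|z_t\|\le A'R$ up to the current time. Then
$$z_{t+1}=z_t+\tau v_t-\tfrac{\tau^2}2\nabla U(z_t)+O(\tau^3R)+r_t .$$
Here $r_{t,k}=0$ unless the move at $k$ is rejected, in which case it is $O(\tau R)$. By Eqn. 7 each coordinate has had at most $R^2$ rejections.

Put $Y_t=z_t-X_t$ and write $\nabla U(z_t)=\nabla U(X_t)+H_tY_t$. Eqn. 6 gives
$$|Y_{t+1}|_i\le\rho|Y_t|_i+C_2\tau^2R+O(\tau^3R)+\sum_k\omega_{ik}|r_{t,k}| .$$
Summing over time yields $\|Y_{t+1}\|\le C_3(A+1)R+O(\tau R^3)$. Only the $O(\cdot)$ terms depend on $A'$. Taking $A'=C_3(A+1)+2$ and $M_0$ large closes the induction. Apply this first to the run producing $a_0$, and then to $a$, $b$ and $b^*$.

*Proof of (b).* Let $x$ be the difference of two coupled chains at the start of a transition. Set it to zero permanently if either state violates the bound just proved or if $\|v\|>R$. This is decided before the uniforms of the transition are drawn, and it never happens on $\mathcal G$.

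Let $\bar x=\max_i\mathbb E|x|_i$, and let $H$ be the average Hessian on the segment between the two states. When coordinate $k$ is visited, let $\tilde x$ be the current difference, and let $s_k$ be the sum of $|\tilde x_l|$ over $k$ and its neighbors. Write $x^+$ for the difference after the transition.

- If both chains accept, then $x_k^+=x_k-\frac{\tau^2}2(H\tilde x)_k+O(\tau^3R\,s_k)$. This is because the relevant Hessian entries have changed by only $O(\tau R)$.
- By Eqn. 7, at least one chain rejects with probability $O(\tau^3R^3)$. If both do, $x_k^+=x_k$.
- By Eqn. 7, exactly one chain rejects with probability $O(\tau^2R^2s_k)$. In that case $x_k^+-x_k=O(\tau R)$.

Together these give
$$\mathbb E\big|x_k^+-x_k+\tfrac{\tau^2}2(H\tilde x)_k\big|\le C\tau^3R^3\,\mathbb Es_k .$$
In particular $\mathbb E|x_k^+-x_k|\le C\tau^2\,\mathbb Es_k$. Induction over the colors gives $\mathbb Es_k\le C\bar x$ and $\mathbb E|\tilde x_l-x_l|\le C\tau^2\bar x$. Hence
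$$x^+=\big(I-\tfrac{\tau^2}2H\big)x+r,\qquad\max_k\mathbb E|r_k|\le C\tau^3R^3\,\bar x .$$
By Eqn. 6, the bound $\sum_k\omega_{ik}\le C$ and $\tau R^3=R^{-2}$,
$$\max_i\mathbb E|x^+|_i\le\big(1-\tfrac38\mu\tau^2+C\tau^2R^{-2}\big)\bar x\le\rho\,\bar x .$$
After $T$ transitions, $\mathbb E[\|x\|^4;\mathcal G]\le CR^4D\rho^T\le CM^{-56}$. This proves (b). This step used only derivatives of order at most three, so $p=2$ suffices. ∎

### A.5 Proof of Proposition 2

Put $M=N/\varepsilon$. We may assume that $M$ is large and that $K\le M$. Let $A=NK\le M^2$ be the number of factor evaluations.

**The models.** Let $k=\lceil M^{(s+6)/d}\rceil$ and divide $[0,1]^d$ into $k^d$ cubes. In cube $i$ place a rescaled copy $\phi_i$ of a fixed smooth bump with values in $[0,1]$. Multiply the copies by factors in $[e^{-d/2},1]$ so that their Gaussian integrals are equal. For signs $\zeta_{ni}\in\{\pm1\}$ define
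$$e^{-V^n(z_n)}=\mathcal N(z_n\mid0,I_d)\Big(1+c_1k^{-(p+2)}\sum_i\zeta_{ni}\phi_i(z_n)\Big).$$
For small $c_1=c_1(d,p)$, both assumptions hold with $\mu=1/2$ and $m=0$. An evaluation of a factor reveals at most one sign. Writing $\bar\zeta_n$ for the average sign in block $n$,
$$Z=\prod_n(1+\lambda\bar\zeta_n),\qquad c\,k^{-(p+2)}\le\lambda\le\tfrac12 .$$

**Fixing the parameters.** For uniform signs, $\mathbb E|\log Z|\le Nk^{-d/2}\le M^{-2}$. So at least half of all sign vectors have $\log Z\ge-\varepsilon$. Among them choose a largest set on which a single parameter value achieves gap at most $\varepsilon$, and fix that value. This set has density at least $2^{-M^s-1}$. Let $\nu'$ be uniform on it.

Put $\gamma=M^{-5}$. Choose a largest set $I$ of signs that has an assignment $x_I$ with
$$\nu'(\zeta_I=x_I)\ge2^{-(1-\gamma)|I|}.$$
The density bound gives $|I|\le2M^{s+5}$. Let $\nu$ be $\nu'$ conditioned on this assignment. By maximality, any assignment to $A$ further signs has $\nu$-probability at most $2^{-(1-\gamma)A}$.

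**Changing the measure.** We may give the algorithm $x_I$ and assume that it reads exactly $A$ other signs. Let $\mathbb P$ be the law of its internal randomness and of the signs it reads under $\nu$. For $0\le t\le1/2$, let $\mathbb P_t$ be the corresponding law when $\zeta_I=x_I$ and the other signs are independent with mean $-t$.

We have $d\mathbb P/d\mathbb P_0\le2^{\gamma A}$, so these two laws are within $\gamma A$ in total variation. Also $\log(d\mathbb P_0/d\mathbb P_t)$ is bounded in absolute value by $A$ and has $\mathbb P_0$-mean at most $At^2$. Hence
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_t)\le At^2+3\gamma A^2\le At^2+3\varepsilon .$$
Since $\mathbb E\hat Z\le Z$ for every model,
$$\log\mathbb E_{\mathbb P_t}\hat Z\le-\lambda tN+2|I|k^{-d}\le-\lambda tN+4\varepsilon .$$
The Donsker–Varadhan inequality now gives
$$-2\varepsilon\le\mathbb E_{\mathbb P}\log\hat Z\le\log\mathbb E_{\mathbb P_t}\hat Z+\mathrm{KL}(\mathbb P\,\|\,\mathbb P_t)\le-\lambda tN+NKt^2+7\varepsilon .$$
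Taking $t=\lambda/(2K)$ yields
$$K\ge\frac{\lambda^2M}{36}\ge c\,M^{1-2(p+2)(s+6)/d}.$$
It remains to choose $d\ge2(p+2)(s+6)/\alpha$. ∎
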